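# Control of Nonlinear Systems Under Coupled Time-Varying Output Constraints: Converse Theorems for the Single Funnel Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single funnel designs enforce coupled time-varying constraints on an unknown plant through one scalar function, which is assumed to be invex. This paper proves converse theorems for bounded constrained sets and for fully actuated plants whose input gain has a positive definite symmetric part. First, suppose that every admissible motion of the constraints can be enforced on a known integrator by some continuous state feedback, designed with full preview. Then one smooth gradient law enforces all these motions on all such plants, without model, preview or memory. Next, when all feasible output bounds are admissible, this happens exactly when every constrained set is diffeomorphic to $\mathbb R^n$, and exactly when the constraints have an invex consolidation. For two-sided bounds on a smooth norm-coercive output map with Jacobian of full column rank, we then obtain a dichotomy. Either such a law exists, or there are a feasible motion of the bounds and a feasible initial state from which no continuous trajectory meets the constraints. These existence results are not in closed form. Finally, the first alternative survives all small $C^1$ perturbations of the output map if and only if no maximal minor of the Jacobian vanishes, and then an explicit law without tuning parameters works.

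## I. Introduction

Funnel control [1] and prescribed performance control [2] keep the outputs of an unknown nonlinear system within time-varying bounds by simple static feedback. Their classical versions treat as many independent outputs as there are inputs. Mehdifar, Lindemann, Bechlioulis and Dimarogonas [3] treated coupled constraints by merging them into one log-sum-exp function $\alpha$ and feeding back its gradient. Their guarantee requires $-\alpha$ to be *invex*, meaning that every critical point of $\alpha$ is a global maximizer. They verify this in two cases: concave constraints, and $n$ independent two-sided constraints in $\mathbb R^n$.

Later work covers high-order plants and infeasible constraints [4], star-shaped funnels [5], and model-free control barrier functions [6]. These results give sufficient conditions. In the other direction, topological necessary conditions for safe feedback are known for fixed sets [7], [8]. To our knowledge, it has remained open how much is lost by the single funnel architecture itself. Could a controller that knows the plant and the future bounds handle constraints that no scalar gradient law can? Is invexity only a convenience of the proof? Which coupled outputs can be kept within arbitrary feasible funnels?

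In this paper we answer these questions for the fully actuated plants of [3] and bounded constrained sets.

1. For continuous state feedback that must handle every admissible motion of the constraints, a model and a preview are of no help. One gradient law does as well (Theorem 1).
2. If all feasible output bounds are admissible, an invex consolidation is necessary as well as sufficient (Theorem 2). The log-sum-exp formula can fail where another consolidation succeeds (Example 1).
3. For two-sided bounds on smooth norm-coercive outputs of full rank, the gradient law does as well as *any* controller, including discontinuous, dynamic and noncausal ones. Either it enforces all feasible specifications, or nothing does (Theorem 3).
4. Among these outputs, the robustly solvable ones are exactly those for which every $n$ output gradients are everywhere independent. A closed-form law handles them (Theorem 4).

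Theorem 1 is a converse theorem in the spirit of Artstein [9], and the appearance of $\mathbb R^n$ in Theorem 2 parallels Wilson's theorem on domains of attraction [10]. We use Meigniez's bundle theorem [11], and we adapt the disjoint tubes with which del Hoyo [12] constructs complete connections. Theorem 3 rests on a geometric result, Lemma 2. Its closest antecedents are that graphs of definable monotone maps are topological cells [13], and that closed sets in which points are joined by coordinatewise monotone paths are contractible [14]. Feedback design needs the diffeomorphism type, which Lemma 2 determines in every dimension.

## II. Problem Formulation

Throughout, smooth means $C^\infty$ and $\cong$ means diffeomorphic. Consider the plant

$$\dot x=f(x)+g(x)u+w(t),\qquad x,u\in\mathbb R^n. \tag{1}$$

**Assumption 1.** The maps $f,g$ are locally Lipschitz, $g(x)+g(x)^\top$ is positive definite for every $x$, and $w$ is measurable and bounded.

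We call such a plant *admissible*. The constraints are

$$\psi_j(x,\rho)>0,\qquad j=1,\dots,N, \tag{2}$$

where the $\psi_j$ are continuous and $\rho$ ranges over an open set $P\subset\mathbb R^d$. The parameter $\rho$ may contain output bounds, references or obstacle positions. Define

$$\bar\alpha=\min_j\psi_j,\qquad \Omega(\rho)=\{x:\bar\alpha(x,\rho)>0\},\qquad E=\{(x,\rho):\rho\in P,\ x\in\Omega(\rho)\}.$$

For $Q\subset P$, let $E_Q=\{(x,\rho)\in E:\rho\in Q\}$.

**Assumption 2.** Each $\Omega(\rho)$, $\rho\in P$, is nonempty, and $E_Q$ is bounded for every compact $Q\subset P$.

A *specification* is a Lipschitz map $\rho:[0,\infty)\to P$ whose range lies in a compact subset of $P$. Its *tube* is $\{(t,x):t\ge0,\ x\in\Omega(\rho(t))\}$. A continuous feedback $u(t,x)$ on the tube *enforces* the specification for a plant if every closed-loop solution that starts at a point $(t_0,x_0)$ of the tube, and is maximal in the tube, is defined on $[t_0,\infty)$.

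Two special cases will be studied. The first consists of the output constraints of [3], where $\rho$ collects the bounds.

**Assumption 3.** $\psi_j=H_j(x)-\rho_j$, where $H$ is continuous and $\min_jH_j(x)\to-\infty$ as $\|x\|\to\infty$. The set $P$ consists of all $\rho\in\mathbb R^N$ with $\Omega(\rho)\ne\emptyset$.

Here a specification is a bounded Lipschitz motion of the bounds that stays feasible with a uniform margin, as in [3]. The second case consists of two-sided *funnel constraints*

$$\underline\rho_i<h_i(x)<\bar\rho_i,\qquad i=1,\dots,m. \tag{3}$$

**Assumption 4.** The constraints are (3), with all feasible bounds admissible. The map $h:\mathbb R^n\to\mathbb R^m$ is smooth, $\|h(x)\|\to\infty$ as $\|x\|\to\infty$, and $J=\partial h/\partial x$ has rank $n$ everywhere.

Taking $H=(h,-h)$ shows that Assumption 4 implies Assumption 3, which implies Assumption 2. Assumption 4 is essentially Condition II of [3, Lemma 3] with the restriction $m=n$ removed. It holds whenever $h$ is smooth and the states are among the outputs.

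Our goal is to decide when every specification can be enforced, and to find the simplest feedback that then does so.

## III. Main Results

### A. One Barrier for All Plants and Specifications

A *barrier* is a smooth function $V:E\to[0,\infty)$ such that $\{V\le c\}\cap E_Q$ is compact for every $c$ and every compact $Q\subset P$. Its *single funnel law* is

$$u=-\nabla_xV(x,\rho(t)). \tag{4}$$

This law uses only the current state and the current parameter. With $\alpha=1/(1+V)$ it reads $u=\nabla_x\alpha/\alpha^2$, so it guards the single constraint $\alpha>0$.

The family of constrained sets is *trivial over* an open set $U\subset P$ if there are a manifold $F$ and a diffeomorphism $E_U\to F\times U$ that preserves $\rho$.

**Theorem 1.** Under Assumption 2, the following are equivalent.

- **(a)** Every smooth specification is enforced for $\dot x=u$ by some continuous feedback, which may depend on the entire specification.
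- **(b)** The family is trivial over a neighborhood of each point of $P$.
- **(c)** There is a barrier whose law (4) enforces every specification for every admissible plant.

Moreover, $V$ can then be chosen with the following property. If the closure of the range of $\rho(\cdot)$ lies in a contractible open subset of $P$, then along each closed-loop solution $\bar\alpha$ is bounded away from zero and $u$ is bounded.

*Proof:* See Appendix C.

Statement (a) asks very little. It holds as soon as each smooth specification is enforced by a continuous feedback on *some* plant with continuous $w$, since the closed-loop vector field is then a feedback for the integrator. The feedbacks in (a) need not be related to one another, and they are complete only forward in time. The next lemma assembles them.

Let $U\subset\mathbb R^d$ be open, and let $\gamma:U\times[0,1]\to P$ be smooth and independent of $t$ near $t=0$ and near $t=1$. Put

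$$Y=\{(x,q,t):q\in U,\ t\in[0,1],\ x\in\Omega(\gamma(q,t))\}.$$

A *field* is a smooth map $X:Y\to\mathbb R^n$. Its *orbits* are the curves $(x(t),q,t)$ in $Y$ with $q$ fixed and $\dot x=X(x,q,t)$.

**Lemma 1.** Let Assumption 2 and (a) hold.

1. For every field $X_0$ and all compact sets $A,K\subset Y$, there is a field that equals $X_0$ on $A$ and whose orbits starting in $K$ reach $t=1$.
2. There is a field all of whose orbits are defined on $[0,1]$.

*Proof:* See Appendix B.

### B. Necessity of Invexity

**Theorem 2.** Under Assumption 3, statements (a)–(c) are equivalent to each of the following.

- **(d)** $\Omega(\rho)\cong\mathbb R^n$ for every $\rho\in P$.
- **(e)** For every compact $Q\subset P$ and every $\delta>0$, there is a smooth $\alpha:\mathbb R^n\times P\to\mathbb R$ such that, for each $\rho\in Q$, the function $-\alpha(\cdot,\rho)$ is coercive and invex, and

$$\{x:\bar\alpha(x,\rho)\ge\delta\}\subset\{x:\alpha(x,\rho)>0\}\subset\Omega(\rho). \tag{5}$$

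In that case one can take $\alpha=R^2-\|\Phi(x,\rho)\|^2$, where each $\Phi(\cdot,\rho)$ is a diffeomorphism of $\mathbb R^n$. Furthermore, $P$ is contractible, so the last assertion of Theorem 1 applies to every specification.

*Proof:* See Appendix D.

The log-sum-exp function $-\nu^{-1}\ln\sum_je^{-\nu\psi_j}$ satisfies (5) when $\nu>\delta^{-1}\ln N$. Thus (e) is the hypothesis of [3], with that formula replaced by an arbitrary smooth consolidation of the same accuracy. Every solvable problem reduces, to any accuracy, to a ball constraint in new coordinates.

**Remark 1.** Convergence from an infeasible state $x_0$ within a given time $T$ is included. Lower every $\rho_j(t)$ by $s\max\{1-t/T,0\}$, where $s>-\bar\alpha(x_0,\rho(0))$. This gives another specification, so (4) meets the original constraints for all $t\ge T$ with bounded input.

**Remark 2.** In the setting of Theorem 2, the cascade of [2], [4] extends (4) to plants $\dot x_i=f_i+g_ix_{i+1}+w_i$, $i\le r$, with $x_{r+1}=u$ and constraints on $x_1$. Here $f_i,g_i$ depend on $x_1,\dots,x_i$, and each stage satisfies Assumption 1. Put $s_1=-\nabla_xV(x_1,\rho)$, and for $i\ge2$ put $e_i=x_i-s_{i-1}$ and $s_i=-e_i/(R_i^2-\|e_i\|^2)$, with $R_i>\|e_i(0)\|$. Apply $u=s_r$.

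On the maximal interval of existence, $g_1e_2$ is a bounded disturbance. Hence $(x_1,\rho)$ stays in a compact subset of $E$, and $s_1,x_2,\dot s_1$ are bounded. Then $\dot e_2$ equals $g_2s_2$ plus a bounded term, so $\|e_2\|$ stays away from $R_2$ and $s_2,x_3,\dot s_2$ are bounded. Induction gives global existence and bounded signals.

### C. A Dichotomy for Funnel Constraints

In general, a continuous feedback may fail to exist although suitable trajectories do (Example 4). For funnel constraints this gap disappears, for a geometric reason.

A *box* is a product of bounded intervals. Call a closed set $M\subset\mathbb R^m$ *box-connected* if its intersection with every open box is connected or empty.

**Lemma 2.** Let $M\subset\mathbb R^m$ be a nonempty, closed, box-connected smooth $n$-dimensional submanifold without boundary. Then $M\cong\mathbb R^n$, and $M\cap B\cong\mathbb R^n$ for every open box $B$ that meets $M$.

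*Proof:* See Appendix E.

**Theorem 3.** Under Assumption 4, exactly one of the following holds.

- **(A)** Statements (a)–(e) hold. In particular, one smooth law (4) enforces every specification for every admissible plant, with bounded input.
- **(B)** There are a smooth specification and a state $x_0\in\Omega(\rho(0))$ such that no continuous curve starting at $x_0$ satisfies (3) on $[0,1]$.

Alternative (A) holds if and only if all the sets $\Omega(\rho)$ are connected. If $h$ is injective, the specification in (B) can be chosen so that no continuous curve at all satisfies (3) on $[0,1]$.

*Proof:* See Appendix F.

Alternative (B) makes no reference to a plant or a controller. Memory, switching, randomization and preview therefore cannot overcome it.

### D. A Jacobian Test and a Closed-Form Controller

The barrier $V=\sum_j1/\psi_j$ for (3) gives the explicit law

$$u=\sum_{i=1}^m\left(\frac1{(h_i(x)-\underline\rho_i(t))^2}-\frac1{(\bar\rho_i(t)-h_i(x))^2}\right)\nabla h_i(x). \tag{6}$$

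Call $h$ *robustly solvable* if there is a continuous $\varepsilon:\mathbb R^n\to(0,\infty)$ such that Assumption 4 and (A) hold for every smooth $\tilde h$ with $\|\tilde h-h\|+\|D\tilde h-Dh\|<\varepsilon$ pointwise.

**Theorem 4.** Let Assumption 4 hold.

1. Suppose that each $n\times n$ minor of $J$ is either nowhere zero or identically zero. Then (6) enforces every specification for every admissible plant, with $\bar\alpha$ bounded away from zero and $u$ bounded along each solution.
2. Suppose that some $n\times n$ minor vanishes at a point. Then (B) holds for arbitrarily $C^1$-small perturbations of $h$ supported near that point.

Consequently, $h$ is robustly solvable if and only if no $n\times n$ minor of $J$ vanishes anywhere.

*Proof:* See Appendix G.

For $m=n$, the hypothesis of part 1 is the independence condition of [3]. For $m>n$ it allows coupled nonconvex constraints. It is a global version of Janin's constant rank condition [15].

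## IV. Examples

**Example 1 (the log-sum-exp function can fail).** Let $n=1$ and $h=(x,x^3)$. All constrained sets are intervals, so (A) holds and an invex consolidation exists. Now impose $-1<x<1$ and $\underline\rho(t)<x^3<1$, with $\underline\rho$ rising from $-1/2$ to $1/2$. The point $x=0.9$ is always feasible. However, the log-sum-exp function has zero gradient at $x=0$ for every $t$ and every $\nu$. Under the law of [3], the integrator started at $0$ stays there until that law ceases to be defined. The same holds for (6), in agreement with the vanishing of the minor $3x^2$.

**Example 2 (coupled nonconvex funnels).** Let

$$h=\left(x_1,\ x_2,\ x_1+x_2+\tfrac12\sin x_1\sin x_2\right).$$

Neither condition of [3, Lemma 3] applies. All three minors of $J$ have absolute value at least $1/2$, so (6) enforces every feasible specification.

**Example 3 (no controller exists).** Take the outputs $h=(x_1,\ x_2-x_1,\ 0.3x_1^2+x_2)$ of [3, Example 1], but with two-sided bounds on all three. The set given by $|h_1|<5$, $|h_2|<0.1$, $|h_3|<0.1$ contains $(0,0)$ and $(-10/3,-10/3)$. It misses the line $x_1=-5/3$, on which $h_3-h_2=-5/6$. It is therefore disconnected. By Theorem 3, some always-feasible specification is met by no continuous trajectory.

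**Example 4 (one-sided constraints).** Let $n=2$ and consider the single constraint $-(\|x\|^2-1)^2>\rho$. All constrained sets are connected. Every specification can be followed from every feasible state, by moving quickly to the unit circle and staying there. Yet some of the sets are annuli, so by Theorem 2 some specification is enforced by no continuous state feedback. Thus Theorem 3 does not extend to one-sided constraints.

## V. Conclusions

For fully actuated plants and bounded constrained sets, the single funnel architecture is as powerful as continuous state feedback when all admissible specifications must be handled. If all feasible output bounds are admissible, an invex consolidation is necessary. For funnel constraints satisfying Assumption 4, the architecture is as powerful as any controller, and a closed-form law covers every robustly solvable case.

Outside the scope of Theorem 4 our barriers are not explicit. We have not treated prescribed input limits, underactuation, or the solvability of one isolated specification.

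## Appendix A: Results Used from the Literature

**(T1)** (Brown–Stallings; see [16].) If every compact subset of a smooth manifold lies in an open subset diffeomorphic to $\mathbb R^n$, then the manifold is diffeomorphic to $\mathbb R^n$.

**(T2)** (Meigniez [11].) A surjective smooth submersion whose fibers are all diffeomorphic to $\mathbb R^k$ is a locally trivial smooth bundle. Over a contractible base such a bundle is trivial, by parallel transport along a contraction using a complete connection [12].

**(T3)** (Cantrell–Stallings [17, Thm. 6.1].) For $n\ne3$, any properly embedded smooth copy of $\mathbb R^{n-1}$ in $\mathbb R^n$ is carried to a hyperplane by a diffeomorphism of $\mathbb R^n$.

Consequently, for $n\ne3$, a smooth manifold $W$ with interior $\cong\mathbb R^n$ and boundary $\cong\mathbb R^{n-1}$ is a closed half-space. Indeed, take a closed collar $\partial W\times[0,1]$. Then $W\cong W\setminus(\partial W\times[0,\frac12))$, and the latter is one closed side of $\partial W\times\{\frac12\}$ in the interior of $W$.

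Also, a smooth manifold formed by two closed half-spaces meeting along their boundary is diffeomorphic to $\mathbb R^n$. The gluing diffeomorphism extends as a product over one half-space, and the resulting homeomorphism can be smoothed along the seam [18, Ch. 8].

**(T4)** (Perelman [19]; Moise–Munkres [20].) A compact contractible topological 3-manifold with boundary is a ball. A smooth manifold homeomorphic to $\mathbb R^3$ is diffeomorphic to $\mathbb R^3$.

**(T5)** (A consequence of Kamke's convergence theorem [21, Ch. II, Thm. 3.2].) Let $v(t,x)$ be continuous on an open set. Suppose that all maximal solutions of $\dot x=v$ starting in a compact set $K\subset\{t\le1\}$ reach $t=1$. Then their graphs up to $t=1$ fill a compact set. If $C$ is a compact neighborhood of that set in the domain of $v$, then the solutions from $K$ of any continuous field uniformly close enough to $v$ on $C$ stay in $C$ up to $t=1$.

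## Appendix B: Proof of Lemma 1

Fix a smooth nondecreasing $\beta:\mathbb R\to[0,1]$ with $\beta=0$ on $(-\infty,0]$, $\beta=1$ on $[1,\infty)$, and $\beta'(\frac12)>0$. Call a field *forward safe* on a compact set $K\subset Y$ if its orbits starting in $K$ reach $t=1$. The union of these forward orbits is then compact. Define *backward safe* in the same way, with $t=0$.

***Phase I: fields that work locally in $q$.*** Let $Q\subset U$ be compact, and let $K\subset Y$ be a compact set lying over $Q$. We claim that there are a compact set $K'\supset K$ in $Y$ lying over $Q$, and finitely many open sets $O$ covering $Q$, with the following property. Each $O$ carries a polynomial field $X_O(x,t)$ whose forward orbits from points of $K$ with $q\in O$ stay in $K'$ up to $t=1$.

Fix $q\in Q$. Extended by a constant, $\gamma(q,\cdot)$ is a smooth specification. Let $v$ be a feedback given by (a). In the slice of $Y$ over $q$, choose a compact neighborhood $K^*$ of the slice of $K$. By (T5) and polynomial approximation, there are a compact set $C$ in this slice of $Y$ and a polynomial field whose forward orbits from $K^*$ stay in $C$.

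For all $q'$ in a small closed ball about $q$, the slice of $K$ over $q'$ lies in $K^*$, and $C$ lies in the slice of $Y$ over $q'$. Cover $Q$ by the interiors of finitely many such balls. Let $K'$ be the part over $Q$ of the union of $K$ and the products of these balls with their sets $C$. This proves the claim.

***Phase II: patching by switching in time.*** We construct a field that is forward safe on $K$. The use of a sequence of covers follows Haver's covering property [22].

Put $K_0=K$ and $K_{i+1}=K_i'$ for $i=0,\dots,d$. Let $\mathcal O_i$ be the cover that Phase I provides for $K_i$. Take a fine triangulation of $\mathbb R^d$ and its barycentric subdivision. Give the open star of the barycenter of each $i$-simplex the color $i$. Stars of equal color are disjoint. If the triangulation is fine enough, every star that meets $Q$ lies in a member of each of $\mathcal O_0,\dots,\mathcal O_d$.

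Let $G_i$ be the union of the stars of color $i$ that meet $Q$. For $q$ in such a star, let $X_i(x,q,t)=X_O(x,t)$, where $O\in\mathcal O_i$ is a fixed member containing the star. Choose smooth $\theta_i\ge0$ with compact support in $G_i$ and $\sum_i\theta_i=1$ on $Q$. Put $\tau_i=\sum_{l<i}\theta_l$.

For $q\in Q$, apply $X_i$ during the time interval $[\tau_i(q),\tau_{i+1}(q))$. An orbit that starts in $K_0$ is in $K_i$ when it begins to use $X_i$, so it stays in $K_{i+1}$ while using $X_i$. Hence all switched orbits from $K$ stay in the compact set $K_{d+1}\subset Y$.

Now smooth the switches by setting

$$X^\epsilon=\sum_{i=0}^d\left[\beta\Big(\frac{t-\tau_i(q)}\epsilon\Big)-\beta\Big(\frac{t-\tau_{i+1}(q)}\epsilon\Big)\right]X_i .$$

The $i$th bracket vanishes where $\theta_i=0$, so $X^\epsilon$ is smooth. For $q\in Q$, it differs from the switched field on a set of times of measure at most $(d+2)\epsilon$. Only finitely many polynomials occur. By Gronwall's inequality, the orbits from $K$ therefore differ from the switched ones by $O(\epsilon)$, uniformly. For small $\epsilon$ they remain in $Y$ up to $t=1$.

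***Phase III: proof of part 1.*** Choose a smooth, compactly supported $\chi:Y\to[0,1]$ equal to $1$ on $A$. By Phase II, let $X_1$ be forward safe on $\hat K=K\cup\operatorname{supp}\chi$. Put $X=\chi X_0+(1-\chi)X_1$.

At any time, an orbit of $X$ from $K$ either lies in $\hat K$ or has followed $X_1$ since its last visit to $\hat K$. It therefore stays in the compact union of the forward $X_1$-orbits of $\hat K$, and it reaches $t=1$. Applying the same argument to $\gamma(q,1-t)$ gives the backward version of part 1.

***Phase IV: proof of part 2.*** Given $X_0,A,K$, choose $X^+$ equal to $X_0$ on $A$ and forward safe on $K$. Next choose $X$ backward safe on $K$ and equal to $X^+$ on the union of $A$ and the forward $X^+$-orbits of $K$. By uniqueness of solutions, $X$ is also forward safe on $K$.

Take compact sets $L_1,L_2,\dots$ exhausting $Y$, each contained in the interior of the next. Inductively choose $X_{k+1}$ safe in both directions on $L_{k+1}$. Require it to equal $X_k$ on the compact union of the full $X_k$-orbits through $L_k$, a set which contains $L_k$. The fields are locally eventually constant in $k$, and the orbits through $L_k$ never change after step $k$. The limit is the required field. ∎

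## Appendix C: Proof of Theorem 1

The integrator is admissible, so (c) implies (a).

***Phase I: (a) implies (b).*** Let $U\subset P$ be open and contractible. Choose a smooth homotopy $\gamma$, stationary near its ends, with $\gamma(q,0)=\rho_*$ and $\gamma(q,1)=q$. The time-one map of the field in Lemma 1, part 2, is a diffeomorphism $\Omega(\rho_*)\times U\to E_U$ that preserves $q$. Thus the family is trivial over every contractible open set, and in particular over balls.

***Phase II: construction of $V$ from (b).*** Call a compact subset of $P$ *trivial* if the family is trivial over a neighborhood of it. List as $Q_1,Q_2,\dots$ the trivial sets that are finite unions of closed rational cubes, repeating each infinitely often. Every trivial compact set then has a neighborhood contained in $Q_l$ for infinitely many $l$.

For each $l$, choose a trivialization $E_{U_l}\cong F_l\times U_l$ with $Q_l\subset U_l$. Let $W_l:E_{U_l}\to[0,\infty)$ be the pullback of a proper smooth function on $F_l$. Choose a smooth $\chi_l:P\to[0,1]$ that equals $1$ on $Q_l$ and has compact support in $U_l$. Let compact sets $L_l$ exhaust $E$, each contained in the interior of the next.

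We choose disjoint compact shells

$$S_l=\{(x,\rho)\in E:\rho\in\operatorname{supp}\chi_l,\ c_l\le W_l\le c_l+\delta_l\}$$

inductively, as in [12]. Take $c_l$ larger than all values of $W_l$ on the part of $L_l\cup S_1\cup\dots\cup S_{l-1}$ over $\operatorname{supp}\chi_l$. Take it also so that, for some $\delta_l>0$, the interval $[c_l,c_l+\delta_l]$ contains no critical value of the function on $F_l$. This is possible because these critical values form a closed null set. Then $\nabla_xW_l\ne0$ on $S_l$. Define

$$V=\sum_l\mu_l\,\chi_l(\rho)\,\beta\Big(\frac{W_l-c_l}{\delta_l}\Big),$$

with $\beta$ as in Appendix B and constants $\mu_l\ge l$ fixed below. The $l$th term vanishes on $L_l$, so the sum is locally finite and $V$ is smooth.

Over $Q_l$, the inequality $V<l$ forces $W_l<c_l+\delta_l$, which confines $(x,\rho)$ to a compact set. Any compact $Q\subset P$ is covered by finitely many $Q_l$ with arbitrarily large indices. Hence $V$ is a barrier.

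The $x$-gradient of the $l$th term vanishes outside $S_l$. Therefore, on the compact set

$$M_l=\{\rho\in Q_l,\ W_l=c_l+\delta_l/2\},$$

we have $\nabla_xV=\kappa_l\nabla_xW_l$ with $\kappa_l=\mu_l\beta'(\frac12)/\delta_l$. Choose $\mu_l$ so large that

$$\kappa_l\|\nabla_xW_l\|^2\ge l\,\big(\|\nabla_xW_l\|+\|\nabla_\rho W_l\|\big)\quad\text{on }M_l. \tag{7}$$

***Phase III: the closed loop.*** Fix an admissible plant and a specification. By Assumption 2, $x$ is bounded on the tube. Hence there are $C,\sigma>0$ such that $\|f+w\|\le C$, $\|\dot\rho\|\le C$ and $z^\top gz\ge\sigma\|z\|^2$ there. Along a solution with $\rho(t)\in Q_l$, almost everywhere,

$$\dot W_l\le-\nabla_xW_l^\top g\,\nabla_xV+C\big(\|\nabla_xW_l\|+\|\nabla_\rho W_l\|\big).$$

The right side is continuous in $(x,\rho)$. If $l>C/\sigma$, then by (7) it is negative at all points of $M_l$ that the solution can visit, and hence near them. For such $l$, the solution cannot leave the compact set

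$$D_l=\{\rho\in Q_l,\ W_l\le c_l+\delta_l/2\}\subset E$$

while $\rho(t)\in Q_l$.

Suppose that a maximal solution ends at a finite time $T$. By (b), $\rho([t_1,T])$ is trivial for some $t_1<T$ in the interval of existence. Choose $l>C/\sigma$ such that $\rho([t_1,T])\subset Q_l$ and $(x(t_1),\rho(t_1))\in L_l$. The solution then stays in $D_l$ on $[t_1,T)$, which contradicts maximality. This proves (c).

Finally, let the closure of the range of $\rho$ lie in a contractible open subset of $P$. We now have (a), so this closure is trivial by Phase I. The preceding argument confines the solution to one $D_l$ for all $t\ge t_0$. On $D_l$, the function $\bar\alpha$ has a positive minimum and $\nabla_xV$ is bounded. ∎

## Appendix D: Proof of Theorem 2

The set $P$ is open, and lowering any component of $\rho\in P$ keeps it in $P$. Fix $\rho_*\in P$. Any compact subset of $P$ can be translated within $P$, in the direction $-\mathbf 1=(-1,\dots,-1)$, into the convex set $\{\rho\le\rho_*\}\subset P$. All homotopy groups of $P$ therefore vanish, and $P$ is contractible.

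**(a) ⇒ (d).** Let $K\subset\Omega(\rho)$ be compact, and let $D$ be a closed ball containing $K$ in its interior. Choose $s>0$ with $D\subset\Omega(\rho-s\mathbf 1)$. Let $\gamma$ run along the segment from $\rho-s\mathbf 1$ to $\rho$, independently of $q$, and fix one value of $q$. All constrained sets along this path contain $K$.

By Lemma 1, part 1, there is a field that vanishes on $K\times[0,1]$ and is forward safe on $D\times\{0\}$. Its time-one map embeds $D$ in $\Omega(\rho)$ and fixes $K$. So $K$ lies in an open subset of $\Omega(\rho)$ diffeomorphic to $\mathbb R^n$, and (T1) gives (d).

**(d) ⇒ (b).** Apply (T2) to the projection $E\to P$.

**(d) ⇒ (e).** Consider the open set

$$E'=\{(x,\rho,s)\in\mathbb R^n\times P\times\mathbb R:\ s>0\ \text{ or }\ x\in\Omega(\rho)\}.$$

Its fibers over the contractible base $P\times\mathbb R$ are all diffeomorphic to $\mathbb R^n$. By (T2), there is a smooth family of diffeomorphisms $\Phi(\cdot,\rho,s)$ from these fibers onto $\mathbb R^n$, with a smooth family of inverses $\Psi(\cdot,\rho,s)$.

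The set $Z=\{(x,\rho):\rho\in Q,\ \bar\alpha\ge\delta\}$ is compact. Choose $R>0$ with $\|\Phi(x,\rho,0)\|<R$ on $Z$. By compactness, for a small fixed $s>0$ we still have $\|\Phi(x,\rho,s)\|<R$ on $Z$, and also $\Psi(z,\rho,s)\in\Omega(\rho)$ for all $\|z\|\le R$ and $\rho\in Q$. Hence $\alpha=R^2-\|\Phi(x,\rho,s)\|^2$ satisfies (5).

Since $s>0$, each $\Phi(\cdot,\rho,s)$ is a diffeomorphism of all of $\mathbb R^n$. So $-\alpha(\cdot,\rho)$ is coercive, and its only critical point is its global minimizer.

**(e) ⇒ (d).** Let $K\subset\Omega(\rho)$ be compact and nonempty. Apply (e) with $Q=\{\rho\}$ and $\delta=\min_K\bar\alpha$, and put $c=\min_K\alpha>0$. Choose a smooth function $\eta$ that is positive on $(-\infty,c)$ and zero on $[c,\infty)$.

The flow of $\eta(\alpha)\nabla_x\alpha$ fixes $K$, and it is forward complete by coercivity. Let $D$ be a closed ball containing $K$ in its interior. By invexity, the compact set $\{\min_D\alpha\le\alpha\le c/2\}$ has no critical point. So the flow carries $D$ into $\{\alpha>0\}\subset\Omega(\rho)$ in finite time. Again (T1) gives (d). ∎

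## Appendix E: Proof of Lemma 2

***Phase I: inheritance.*** A closed set $M$ is box-connected if and only if its intersection with every compact box, possibly degenerate, is connected or empty. Indeed, let $D$ be a compact box and let $B_k$ be open boxes shrinking to $D$. Then $M\cap D$ is the decreasing intersection of the compact connected sets $\operatorname{cl}(M\cap B_k)$. Conversely, an open box is an increasing union of compact boxes.

An open box $B$ is carried onto $\mathbb R^m$ by a coordinatewise increasing diffeomorphism, which preserves compact boxes. Under this map, $M\cap B$ becomes a closed box-connected submanifold. It therefore suffices to prove $M\cong\mathbb R^n$. Likewise, a slice $M\cap B\cap\{y_j=c\}$ on which $y_j|_M$ has no critical point becomes a closed box-connected submanifold of dimension $n-1$.

We use induction on $n$. For $n=0$, the set $M$ is discrete and connected, so it is a point. Let $n\ge1$. By the induction hypothesis, every nonempty slice as above is diffeomorphic to $\mathbb R^{n-1}$.

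***Phase II: small boxes.*** Suppose that $M\cap B\ne\emptyset$ and that some $y_j|_M$ has no critical point in $B$. Then $y_j$ is a submersion of the connected manifold $M\cap B$ onto an open interval, with fibers $\mathbb R^{n-1}$. By (T2), $M\cap B\cong\mathbb R^n$.

***Phase III: gluing.*** Fix an open box $B$ that meets $M$. Near each point of $M$, some coordinate has nonzero differential on $M$. By compactness of $M\cap\operatorname{cl}B$, Phase II therefore applies to all sub-boxes of $B$ of sufficiently small diameter that meet $M$. By Sard's theorem, we can cut $B$ into such small cells by finitely many hyperplanes $\{y_j=c\}$, where each $c$ is a regular value of $y_j|_M$.

Call a manifold *good* if it is diffeomorphic to $\mathbb R^n$ (when $n\ne3$) or contractible (when $n=3$). We claim that $M'=M\cap B'$ is empty or good for every open box $B'$ made up of cells of this grid. We use a second induction, on the number of cells. A single cell is covered by Phase II.

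Otherwise, a grid hyperplane $\{y_j=c\}$ splits $B'$ into open boxes $B_-$ and $B_+$ with fewer cells. Put $\Sigma=M'\cap\{y_j=c\}$. If $\Sigma$ is empty, then the connected set $M'$ lies in $B_-$ or in $B_+$, and we are done. If not, then $\Sigma\cong\mathbb R^{n-1}$ by Phase I. The two sets

$$M'_\pm=M'\cap\{\pm(y_j-c)\ge0\}$$

are smooth manifolds with boundary $\Sigma$. Their interiors $M\cap B_\pm$ are nonempty, hence good.

If $n\ne3$, then (T3) shows that both are half-spaces and that $M'\cong\mathbb R^n$. If $n=3$, both are contractible and they meet along the contractible collared set $\Sigma$, so $M'$ is contractible. The claim follows. In particular, $M\cap B$ is good.

***Phase IV: exhaustion.*** Apply Sard's theorem to all coordinate projections of $M$. It follows that almost every open box $B$ has all its faces, of every dimension, transverse to $M$. For such $B$, the set $M\cap\operatorname{cl}B$ is a compact manifold with corners whose interior is $M\cap B$.

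If $n=3$ and this interior is nonempty, it is contractible by Phase III, and (T4) gives $M\cap B\cong\mathbb R^3$. Thus, in every dimension, $M$ is an increasing union of open subsets diffeomorphic to $\mathbb R^n$. By (T1), $M\cong\mathbb R^n$. ∎

## Appendix F: Proof of Theorem 3

Put $M=h(\mathbb R^n)$, which is closed because $h$ is proper. The constrained sets are the preimages $h^{-1}(B)$ of the open boxes that meet $M$. Consider the property

$$h(C)=M\cap B\quad\text{for every open box }B\text{ and every component }C\text{ of }h^{-1}(B). \tag{8}$$

Alternative (A) excludes (B), and by (d) it implies that all constrained sets are connected. Connectedness in turn implies (8). It remains to show that the failure of (B) implies (8), and that (8) implies (A).

***Phase I: if (B) fails, then (8) holds.*** Let $x_0\in C$ and $y\in M\cap B$. Shrink $B$ smoothly, during $[0,1]$, to an arbitrarily small open box containing $y$, and keep it fixed afterwards. Every intermediate box contains $y$, so this is a specification. A curve from $x_0$ that follows it stays in $h^{-1}(B)$, and hence in $C$.

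We obtain points $x_k\in C$ with $h(x_k)\to y$. By properness, a subsequence converges to some $x$ with $h(x)=y$. Since $C$ is closed in $h^{-1}(B)$, we have $x\in C$. This proves (8).

***Phase II: (8) implies (A).*** By (8), $M$ is box-connected. Given $x_0$, choose a closed ball $D$ about $x_0$ on which the immersion $h$ is an embedding. Choose an open box $B$ that contains $h(x_0)$ and misses $h(\partial D)$. The component $C$ of $x_0$ in $h^{-1}(B)$ is then an open subset of the interior of $D$. By (8), $M\cap B=h(C)$ is an embedded $n$-manifold.

Thus $M$ is a closed smooth submanifold, and Lemma 2 gives $M\cong\mathbb R^n$. The map $h:\mathbb R^n\to M$ is a proper local diffeomorphism, hence a covering. Since $M$ is simply connected, $h$ is a diffeomorphism onto $M$. Lemma 2 now gives $h^{-1}(B)\cong M\cap B\cong\mathbb R^n$ for every open box meeting $M$. This is (d), and Theorem 2 yields (A).

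***Phase III: injective outputs.*** Let $h$ be injective and let (B) hold. Then some $h^{-1}(B)$ has two distinct components $C_0,C_1$. Since $h$ is a proper embedding, there are small open boxes $B_0,B_1\subset B$ with $\emptyset\ne h^{-1}(B_i)\subset C_i$. During $[0,1]$, expand $B_0$ to $B$ and then shrink $B$ to $B_1$. A curve following this specification would join $C_0$ to $C_1$ inside $h^{-1}(B)$, which is impossible. ∎

## Appendix G: Proof of Theorem 4

Phases I–III prove part 1. Fix $\rho\in P$ and write $a(x)=\bar\alpha(x,\rho)$. The superlevel sets of $a$ are compact. An index $j$ is *active* at $x$ if $\psi_j(x)=a(x)$. Call $x$ *critical* if $0$ is a convex combination of the active gradients $\nabla\psi_j(x)$. The critical set is closed. At a noncritical point, some vector has positive inner product with all active gradients.

***Phase I: critical points are local maximizers.*** The rank of a set $I$ of rows of $J(x)$ is the largest value of $|I\cap I'|$ over the $n$-element sets $I'$ of rows with nonzero minor. By hypothesis this rank does not depend on $x$. Hence every subfamily of the gradients $\nabla\psi_j=\pm\nabla h_i$ has constant rank.

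Let $x$ be critical. Choose a minimal set $I$ of active indices such that $\sum_{j\in I}\lambda_j\nabla\psi_j(x)=0$ with all $\lambda_j>0$. By minimality, this is the only linear relation among these gradients, up to scale. Their rank is therefore $|I|-1$ everywhere.

If $I=\{k\}$, then $\psi_k$ is constant. Otherwise fix $k\in I$. The constant rank theorem gives $\psi_k=G((\psi_j)_{j\in I\setminus\{k\}})$ near $x$, for a smooth function $G$. At the base point, $\partial_jG=-\lambda_j/\lambda_k<0$, so $G$ is decreasing in each variable on a small box around that point. In both cases, the functions $\psi_j$, $j\in I$, cannot all exceed $a(x)$ at a point near $x$. So $x$ is a local maximizer of $a$.

***Phase II: critical points are global maximizers.*** We use a mountain pass argument. Suppose that $x_0$ is critical and $a(x_0)<a(x_1)$. Let $c\le a(x_0)$ be the largest level for which $x_0$ and $x_1$ lie in one component $\Gamma$ of $\{a\ge c\}$. This level exists because a decreasing intersection of compact connected sets is connected.

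A noncritical point at level $c$ belongs to $\operatorname{cl}\{a>c\}$. By Phase I, a critical point at level $c$ does not. Thus $\{a\ge c\}$ is the disjoint union of two closed sets: $\operatorname{cl}\{a>c\}$, and the set of critical points at level $c$. Since $\Gamma$ is connected and contains $x_1$, it contains no critical point at level $c$. In particular, $a(x_0)>c$.

At each $z\in\Gamma\cap\{a=c\}$, choose a vector having positive inner product with all active gradients. The same vector works at all nearby points. A finite sum of bump-function multiples of these vectors gives a smooth, compactly supported field $X$ with three properties:

- $X$ vanishes at $x_0$ and $x_1$;
- $\nabla\psi_j^\top X\ge0$ at every point, for every index $j$ active there;
- these inequalities are strict on $\Gamma\cap\{a=c\}$.

The flow of $X$ never decreases $a$, and it strictly increases $a$ at the points of $\Gamma\cap\{a=c\}$. Its time-one map therefore sends $\Gamma$ to a compact connected subset of $\{a>c\}$ containing $x_0$ and $x_1$. This contradicts the choice of $c$.

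***Phase III: the closed loop.*** Let $Q\subset P$ be a compact set containing the range of the specification. We claim that there are $r,\eta>0$ such that, for $(x,\rho)\in E_Q$ and every probability vector $\lambda$,

$$\sum_j\lambda_j\psi_j\le r\quad\Longrightarrow\quad\Big\|\sum_j\lambda_j\nabla_x\psi_j\Big\|\ge\eta. \tag{9}$$

Otherwise, compactness gives $(x,\rho,\lambda)$ with $\rho\in Q$, all $\psi_j\ge0$, $\sum_j\lambda_j\psi_j=0$ and $\sum_j\lambda_j\nabla_x\psi_j=0$. Then $x$ is critical and $a(x)=0$. By Phase II, $\max a=0$, which contradicts $\Omega(\rho)\ne\emptyset$.

Put

$$V=\sum_j\psi_j^{-1},\qquad \mu=\sum_j\psi_j^{-2},\qquad \lambda_j=\psi_j^{-2}/\mu,\qquad p=\sum_j\lambda_j\nabla_x\psi_j .$$

Then (6) reads $u=\mu p$. The Cauchy–Schwarz inequality gives $\mu\ge V^2/N$, so $\sum_j\lambda_j\psi_j=V/\mu\le N/V$. By (9), $\|p\|\ge\eta$ whenever $V\ge N/r$. With $C$ and $\sigma$ as in Appendix C, for such $V$ we have, almost everywhere,

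$$\dot V\le\mu\big(C\|p\|+C-\sigma\mu\|p\|^2\big)\le\mu\|p\|^2\Big(\frac C\eta+\frac C{\eta^2}-\frac{\sigma V^2}N\Big).$$

This is negative for large $V$, so $V$ is bounded along the solution. Since $\psi_j\ge1/V$, the solution stays in a compact subset of $E$. Part 1 follows.

***Phase IV: proof of part 2.*** After a translation, let a minor vanish at $x=0$. Its rows contain a minimal dependent set $I$. Thus $|I|\le n$ and $\sum_{i\in I}\lambda_i\nabla h_i(0)=0$, with all $\lambda_i\ne0$.

Use a cutoff at a small scale to replace $h$ near $0$ by $h(0)+J(0)x$. This is an arbitrarily $C^1$-small change, after which $h$ is affine on an open ball $D$ about $0$. The rows in $I$ have rank less than $n$, so there is a nonzero $v\in D$ orthogonal to all of them.

Let $\Sigma$ be the sphere of radius $\|v\|/2$ about $0$. Choose a smooth function $b$ with compact support in $D$, such that $b(0)=b(v)=1$ and $b=0$ on $\Sigma$. Fix $k\in I$ and add $\tau b/\lambda_k$ to $h_k$, with $\tau>0$ small. The resulting map $\tilde h$ satisfies Assumption 4, and

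$$\tilde h_i(v)=\tilde h_i(0)\quad(i\in I),\qquad\qquad \sum_{i\in I}\lambda_i\big(\tilde h_i-\tilde h_i(0)\big)=-\tau\quad\text{on }\Sigma .$$

For $i\in I$, impose $|\tilde h_i-\tilde h_i(0)|<\delta$, where $\delta\sum_{i\in I}|\lambda_i|<\tau$. On the other outputs impose bounds wide enough to admit both $0$ and $v$. The constrained set contains $0$ and $v$ and misses $\Sigma$, so it is disconnected. By Theorem 3, (B) holds for $\tilde h$.

Part 2 shows that a robustly solvable map has no vanishing minor. Conversely, suppose that no minor vanishes. Choose a continuous $\varepsilon:\mathbb R^n\to(0,1]$ so small that all perturbations within $\varepsilon$ also have no vanishing minor. These perturbations satisfy Assumption 4, and part 1 gives (A) for each of them. ∎
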